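# A geometric formula, sharp up to logarithms, for the minimax rate of density estimation on finitely connected planar domains of finite geodesic diameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation, in squared $\mathbb L_2$ risk, of a bounded density whose derivatives of integer order $k$ are bounded inside a known domain of finite geodesic diameter. No smoothness is required across the boundary, and the boundary may be arbitrarily irregular. Give a path ending at $y$ the cost $\int|z-y|^{k-1}|dz|$, and let $\Phi_n$ be the value of the associated problem of placing sites in the domain at a price $1/n$ each. In every dimension, one estimator has risk $O(\Phi_n)$ for all $k$, for geometrically $\beta$-mixing observations with bounded joint densities. Our main result is the converse for planar domains with finitely many holes: the minimax risk equals $\Phi_n$ up to a factor of order at most $(\log n)^3$. For odd $k$ the two agree up to constants when $\Phi_n$ behaves like a power of $n$, and we obtain a necessary and sufficient geometric condition for the classical rate. Examples show that the geodesic distance can predict a wrong exponent, that the formula can fail with infinitely many holes, and that for $k=2$ a logarithm is unavoidable in bounds that are uniform over simple polygons.

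**MSC 2020 subject classifications:** Primary 62G07; secondary 62C20, 46E35.

**Keywords and phrases:** Density estimation, irregular domains, intrinsic smoothness, minimax rates, mixing processes.

## 1. Introduction

We consider the estimation of a density $f$ on a known bounded domain $\mathcal D\subset\mathbb R^d$ from stationary observations $X_1,\dots,X_n$. When $\mathcal D$ is a geographical region, a method should work up to the boundary and should not smooth across an inlet or a barrier. Our objective is to find how the shape of $\mathcal D$ determines the best possible accuracy.

Boundary kernels for general regions were constructed by Müller and Stadtmüller (1999) and Marshall and Hazelton (2010). Bertin et al. (2019) obtained adaptive results on the cube. Bertin et al. (2020) proved that the classical squared rate $n^{-2\gamma/(2\gamma+d)}$ for smoothness $\gamma$ is attained adaptively under $\beta$-mixing. They assume a cone condition: each point of $\mathcal D$ is the corner of a parallelepiped that lies in $\mathcal D$ and is a translate of one of finitely many shapes. Every simple polygon qualifies, with constants that depend on a triangulation. Beyond the cone condition, Bertin et al. (2025) and Bertin and Klutchnikoff (2026) found minimax rates at a single point, such as the tip of a cusp, with smoothness measured on Euclidean neighbourhoods.

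Another line of work builds smoothers that do not cross the boundary. It uses differential operators (Ramsay, 2002; Wood et al., 2008; Ferraccioli et al., 2021), diffusions (Botev et al., 2010; Nakagawa et al., 2026) or the geodesic distance (Wang and Ranalli, 2007). The natural hypothesis for these methods is that $f$ has bounded derivatives *inside* $\mathcal D$. The integrated minimax rate is then governed by a metric entropy (Yang and Barron, 1999), but this entropy has to be computed. Related widths and eigenvalue counts are known for structured families, such as generalized ridged domains and domains bounded by graphs (Evans and Harris, 1993; Netrusov and Safarov, 2005; Vasil'eva, 2025). For $k\ge2$ we know of no earlier result that gives the rate on a general planar region.

We give such a result. For an integer $k\ge1$ put

$$c_k(x,y)=\inf_{\gamma}\int_\gamma|z-y|^{k-1}|dz|,\qquad \Phi_n=\inf_{S}\Big\{\frac{\#S}{n}+\int_{\mathcal D}\min_{x\in S}c_k(x,y)^2\,dy\Big\}. \tag{1}$$

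Here $\gamma$ ranges over the polygonal paths from $x$ to $y$ in $\mathcal D$, and $S$ over the nonempty finite subsets of $\mathcal D$. Suppose that $\mathcal D$ is planar, with finitely many holes and finite geodesic diameter. We prove that the minimax squared risk over bounded densities with bounded $k$th derivatives lies between constant multiples of $\Phi_n/(\log n)^3$ and $\Phi_n$. For odd $k$ and power-like $\Phi_n$ no logarithm is lost. For simply connected domains the constants depend on $\mathcal D$ only through its geodesic diameter and the radius of an inscribed disc. In particular they do not depend on the number of sides of a polygon. The upper bound holds in every dimension, and it is attained adaptively under the mixing assumptions of Bertin et al. (2020).

The difficulty lies in the lower bound. For $k\geq 2$, functions of the geodesic distance are not smooth enough to serve as perturbations. Zobin (1999) and Shvartsman and Zobin (2016) met this obstacle in extension theory, and constructed a smooth function that grows rapidly between two given points of a planar domain. We need many functions that are large on most of the domain at once. We obtain them by superposing truncated powers attached to chords. We also use Whitney's (1934) Taylor formula along paths, the funnels of Lee and Preparata (1984), and a greedy partition of a tree of the kind used by Solomyak (2003).

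Section 2 sets up the framework and Section 3 describes the estimator. The main results are in Section 4 and the examples in Section 5. Section 6 and the appendices contain the proofs.

## 2. Statistical framework

Throughout, $\mathcal D$ is open and connected, $|\mathcal D|$ is its volume, and $\|\cdot\|_2$ is the norm of $\mathbb L_2(\mathcal D)$. The process $(X_i)_{i\in\mathbb Z}$ is strictly stationary with marginal density $f$ on $\mathcal D$.

### 2.1. Assumptions on the law of the process

Let $k\ge1$ be an integer and $L>0$. We write $g\in\mathcal W_{\mathcal D}(k,L)$ if $g$ is of class $C^{k-1}$ on $\mathcal D$, its derivatives of order $k-1$ are locally Lipschitz, and

$$|\nabla^kg(x)[v_1,\dots,v_k]|\le L\quad\text{for almost every }x\in\mathcal D\text{ and all unit vectors }v_i .$$

This condition is local. Up to a change of $L$, the class contains the Hölder class of order $k$ of Bertin et al. (2020), which also compares derivatives across the boundary. The two classes agree, again up to $L$, when the geodesic and Euclidean distances are comparable.

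**Assumption 1.** The density satisfies $f\le f_\infty$, where $f_\infty\ge2/|\mathcal D|$.

**Assumption 2.** The $\beta$-mixing coefficients satisfy $\beta(j)\le c_\beta\rho^j$ for some $c_\beta>0$ and $0<\rho<1$.

**Assumption 3.** For each $j\ge1$, the pair $(X_0,X_j)$ has a density $f_j\le f'_\infty$.

Independent observations satisfy the last two assumptions with $f_\infty'=f_\infty^2$.

### 2.2. Geometric assumptions on the domain

The geodesic distance $d_{\mathcal D}(x,y)$ is the infimum of the lengths of the polygonal paths from $x$ to $y$ in $\mathcal D$.

**Assumption 4.** We have $d_{\mathcal D}\le\Delta$ for some $\Delta\geq1$. We denote by $r_0$ the radius of a ball contained in $\mathcal D$.

**Assumption 5.** The dimension is $d=2$, and $\mathbb R^2\setminus\mathcal D$ has finitely many connected components.

Assumption 5 is needed only for lower bounds. The cost $c_k$ in (1) is upper semicontinuous in $y$, and

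$$|x-y|^k\le k\,c_k(x,y)\le d_{\mathcal D}(x,y)^k. \tag{2}$$

It need not be symmetric: a detour is cheap when it takes place close to the destination. Write $c_k(S,y)=\min_{x\in S}c_k(x,y)$ and call the points of $S$ *sites*. Then

$$\Phi_n=\min_{m\ge1}\Big\{\frac mn+q_k(m)\Big\},\qquad q_k(m)=\inf_{1\le\#S\le m}\int_{\mathcal D}c_k(S,y)^2dy .$$

By (2) and a volume comparison, $q_k(m)\gtrsim m^{-2k/d}$. Hence

$$\Phi_n\gtrsim n^{-2k/(2k+d)}. \tag{3}$$

**Example 1 (Cone condition).** Under the cone condition of Bertin et al. (2020), for small $h$ each point of $\mathcal D$ is joined to a point of $h\mathbb Z^d$ by a segment in $\mathcal D$ of length $O(h)$. So (3) is sharp in this case.

### 2.3. Framework

Let $\mathbb F(k,L)$ be the set of densities in $\mathcal W_{\mathcal D}(k,L)$ that are bounded by $f_\infty$. The minimax squared risk is

$$\mathcal R_n=\inf_{\tilde f}\sup_{f\in\mathbb F(k,L)}\mathbf E\|\tilde f-f\|_2^2,$$

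where $\tilde f$ is any estimator based on $n$ independent observations. A lower bound on $\mathcal R_n$ also applies to any class of processes that contains the independent ones.

## 3. Statistical procedure

### 3.1. Family of estimators

For $k,m\ge1$, choose a set $S$ of at most $m$ sites with $\int c_k(S,y)^2dy\le2q_k(m)$. Assign each $y\in\mathcal D$ to the site $x$ that minimizes $c_k(x,y)$, breaking ties in a fixed order. Let $V_{k,m}$ be the space of functions that are polynomials of degree less than $k$ on each of the resulting cells. Its dimension is at most $mk^d$.

For a subspace $V\subset\mathbb L_2(\mathcal D)$ with finite orthonormal basis $(\varphi_j)$, the projection estimator based on $N$ observations is

$$\hat f_V=\sum_j\Big(\frac1N\sum_{i=1}^N\varphi_j(X_i)\Big)\varphi_j .$$

**Proposition 1.** *Under Assumptions 1–4,*

$$\mathbf E\|\hat f_V-f\|_2^2\le\operatorname{dist}(f,V)^2+C\,\frac{\dim V}N,$$

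*where $C$ depends only on $f_\infty,f'_\infty,c_\beta,\rho$. If $f\in\mathcal W_{\mathcal D}(k,L)$, then $\operatorname{dist}(f,V_{k,m})^2\le2L^2q_k(m)$. In particular $\mathcal R_n\lesssim\Phi_n$ for all $n\ge1$.*

### 3.2. Selection rule

We use a standard hold-out rule. Put $N=\lfloor n/2\rfloor$, $b=\lceil\log^2n\rceil$ and $M=\lfloor N/b\rfloor$. For $1\le k,m\le n$, compute $\hat f_{V_{k,m}}$ from $X_1,\dots,X_N$ and truncate its values to $[0,\log n]$. Let $\hat f$ be the one among these $n^2$ functions $g$ that minimizes

$$\|g\|_2^2-\frac2M\sum_{j=1}^Mg(X_{N+jb}).$$

The procedure depends only on $\mathcal D$ and the data. We make no claim about the computational cost of choosing the sites.

## 4. Main results

**Theorem 2 (Adaptive upper bound).** *Under Assumptions 1–4, in any dimension and for $n\ge n_0$,*

$$\mathbf E\|\hat f-f\|_2^2\le C\min_{k,m\le n}\Big\{\operatorname{dist}(f,V_{k,m})^2+\frac{\dim V_{k,m}}n\Big\}+C\,\frac{\log^4n}n .$$

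*Consequently, for every integer $k\ge1$, every $L>0$ and $n\ge\max(n_0,k)$, we have $\mathbf E\|\hat f-f\|_2^2\le C'\Phi_n$ whenever $f\in\mathbb F(k,L)$. The constants $n_0$ and $C$ depend only on $d$ and the constants in the assumptions, and $C'$ depends also on $k$ and $L$.*

Our main theorem is the converse. Set

$$\vartheta_n=1\ \text{ if $k$ is odd},\qquad\vartheta_n=\log^2n\ \text{ if $k$ is even}.$$

**Theorem 3 (Lower bound).** *Let $\mathcal D$ satisfy Assumptions 4 and 5. Let $k\ge1$ be an integer, $L>0$ and $f_\infty\ge2/|\mathcal D|$. For all $n\ge2$,*

$$\Phi_n\le C\,\vartheta_n\min\Big\{\mathcal R_n\log n,\ \frac1n\sum_{t=1}^n\mathcal R_t\Big\}. \tag{4}$$

*The constant $C$ depends only on $k$, $L$ and $\mathcal D$. If $\mathcal D$ is simply connected, it depends only on $k,L,\Delta,r_0$.*

**Corollary 4 (Minimax rate).** *Under the assumptions of Theorem 3, the following hold.*

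*i) For every $k$, $\ \Phi_n/(\vartheta_n\log n)\lesssim\mathcal R_n\lesssim\Phi_n$.*

*ii) Let $k$ be odd. Suppose that $\Phi_t\lesssim(n/t)^a\Phi_n$ for some $a\in[0,1)$ and all $t\le n$. Then $\mathcal R_n\asymp\Phi_n$.*

*iii) Let $k$ be odd. The classical rate $\mathcal R_n\asymp n^{-k/(k+1)}$ holds if and only if $q_k(m)=O(m^{-k})$.*

**Remark 1.** By (3), the hypothesis in ii) holds whenever $\Phi_n$ is of the order of a power of $n$, or more generally of a regularly varying sequence. For $k=1$ the cost is the geodesic distance and the class is a Lipschitz ball of a metric space, so a formula of this type is to be expected. The new content concerns $k\ge2$.

## 5. Examples

The next result shows that the particular cost, the restriction on holes and the distinction between odd and even $k$ all play a real part in Theorem 3.

**Proposition 5.** *Let $L>0$ and $f_\infty\geq2/|\mathcal D|$.*

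*i) Let $0<a\le1$. There is a simply connected planar domain satisfying Assumption 4 on which, for every $k$,*

$$\mathcal R_n=n^{-\kappa/(\kappa+1)+o(1)},\qquad\kappa=k-1+a .$$

*On this domain, replacing $c_k$ by $d_{\mathcal D}^k$ in (1) would give $\kappa=ka$.*

*ii) There is a planar domain with infinitely many holes, satisfying Assumption 4, on which for $k=2$ we have $\mathcal R_n\lesssim n^{-2/3}$ and $\Phi_n\ge n^{-1/2-o(1)}$.*

*iii) Let $k=2$. For infinitely many $n$ there is a simple polygon, with $\Delta$ and $r_0$ independent of $n$, on which $\Phi_n\gtrsim\frac{\log n}n\sum_{t\le n}\mathcal R_t$ for fixed $L$ and $f_\infty$.*

In i), when $k\ge2$ and $a<1$, the effective smoothness $\kappa$ lies strictly between the geodesic prediction $ka$ and the Euclidean prediction $k$. Part ii) is in the spirit of Zobin's (1998) counterexample in extension theory. For $k=2$, part iii) leaves a gap between $\log n$ and $\log^2n$ for the best uniform factor $\vartheta_n$. We have not closed this gap.

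## 6. Proofs

### 6.1. Preliminary notations and technical lemmas

Let $T_xg$ be the Taylor polynomial of degree $k-1$ of $g$ at $x$. For functions $g_1,\dots,g_m$ and a set $E$, let $\Gamma_E=(\int_Eg_ig_j)_{i,j}$ be the Gram matrix. We write $c_k^U$ for the cost computed with paths in $U$. Constants $c$ and $C$ may change from line to line.

**Lemma 6.** *Let $g\in\mathcal W_{\mathcal D}(k,L)$, let $\gamma$ be a polygonal path from $x$ to $x'$ in $\mathcal D$, and let $y\in\mathbb R^d$. Then*

$$|T_{x'}g(y)-T_xg(y)|\le L\int_\gamma|z-y|^{k-1}|dz| .$$

*In particular $|g(y)-T_xg(y)|\le L\,c_k(x,y)$ for $y\in\mathcal D$.*

*Proof.* For smooth $g$, the derivative of $z\mapsto T_zg(y)$ in the direction $v$ telescopes to $\nabla^kg(z)[v,y-z,\dots,y-z]/(k-1)!$. Integrate along $\gamma$. In general, mollify $g$ near the compact set $\gamma$ and pass to the limit. ∎

Theorem 3 rests on the next two lemmas. The first turns a large Gram determinant into a lower bound on the risk.

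**Lemma 7.** *Let $d=2$, let Assumption 4 hold, and let $f_\infty\ge2/|\mathcal D|$ and $n\ge2$. Suppose that, for every $a\in[-1,1]^m$, the function $\sum_ia_ig_i$ belongs to $\mathcal W_{\mathcal D}(k,A)$ and is bounded in absolute value by $A$. If $\det(n\Gamma_{\mathcal D})\ge e^m$, then*

$$\frac mn+n^{-k/(k+1)}\le C\min\Big\{\mathcal R_n\log n,\ \frac1n\sum_{t=1}^n\mathcal R_t\Big\},$$

*where $C$ depends only on $k,L,A,\Delta,r_0$.*

The second constructs such functions together with a good set of sites.

**Lemma 8.** *Let $U\subset\mathbb R^2$ be a simply connected domain of geodesic diameter at most $\Delta$. Let $E\subset U$ be measurable and $n\ge2$. There exist $m\ge0$, functions $g_1,\dots,g_m$ on $U$ and a nonempty finite set $S\subset U$ with the following properties, where $C$ depends only on $k$ and $\Delta$.*

*(a) For every $a\in[-1,1]^m$, the function $\sum_ia_ig_i$ belongs to $\mathcal W_U(k,C)$, and its derivatives of orders $0,\dots,k-1$ are bounded by $C$.*

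*(b) $\det(n\Gamma_E)\ge e^m$, the empty determinant being $1$.*

*(c) $\displaystyle\frac{\#S}n+\int_Ec_k^U(S,y)^2dy\le C\Big(n^{-k/(k+1)}+\vartheta_n\frac mn\Big)$.*

### 6.2. Proof of Proposition 1

We have $\|f_j-f\otimes f\|_1\le2\beta(j)$ and $\|f_j-f\otimes f\|_\infty\le\max(f_\infty',f_\infty^2)$. If $\|\varphi\|_2=1$, the Cauchy–Schwarz inequality on $\mathcal D^2$ therefore gives

$$|\operatorname{Cov}(\varphi(X_0),\varphi(X_j))|\le\|f_j-f\otimes f\|_{\mathbb L_2(\mathcal D^2)}\le C\rho^{j/2}.$$

Also $\operatorname{Var}\varphi(X_0)\le f_\infty$. Each empirical coefficient thus has variance at most $C/N$, which proves the first claim. For the second, approximate $f$ on the cell of each site $x$ by $T_xf$ and apply Lemma 6. ∎

### 6.3. Proof of Theorem 2

Take $n_0$ such that $\log n\ge f_\infty$ and $M\ge1$ for $n\geq n_0$. Put $Y_j=X_{N+jb}$. By induction on $j$, the joint law of the block $(X_1,\dots,X_N)$ and of $Y_1,\dots,Y_M$ is within $M\beta(b)$, in total variation, of the product of their laws. The loss is at most $|\mathcal D|\log^2n$. So, at a cost $O(1/n)$, we may assume that the block and the $Y_j$ are independent.

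Condition on the block, and let $g_*$ be the candidate closest to $f$. For each candidate $g$ put

$$\nu(g)=\frac2M\sum_{j=1}^M\Big\{(g-g_*)(Y_j)-\int(g-g_*)f\Big\}.$$

By the definition of $\hat f$, we have $\|\hat f-f\|_2^2\le\|g_*-f\|_2^2+\nu(\hat f)$. The variable $(g-g_*)(Y_j)$ is bounded by $\log n$ and has variance at most $\|g-g_*\|_2^2\log n$. By Bernstein's inequality, with probability at least $1-n^2e^{-x}$, every candidate satisfies

$$\nu(g)\le\tfrac14\|g-g_*\|_2^2+Cx\,\frac{\log n}M .$$

On this event, $\|\hat f-f\|_2^2\le3\|g_*-f\|_2^2+2Cx(\log n)/M$. Integrating in $x$ gives a remainder of order $(\log^2n)/M\lesssim(\log^4n)/n$. Truncation does not increase the loss, so Proposition 1 yields the oracle inequality.

For the last claim, take the $m$ that attains $\Phi_n$. If this $m$ exceeds $n$, then $\Phi_n>1$ and we take $m=1$ instead. The remainder is absorbed by (3). ∎

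### 6.4. Proof of Theorem 3

If $\mathcal D$ is simply connected, apply Lemma 8 with $U=E=\mathcal D$, and then Lemma 7. This gives (4) with the stated constant. We now reduce the general case to simply connected pieces.

**Step 1. Cutting the domain.** A hole consisting of one point can be added to $\mathcal D$ without changing $\mathcal R_n$ or $\Phi_n$. Indeed, functions of the class extend across it, and paths and sites can be moved off it at arbitrarily small cost. So let $H_0$ be the unbounded component of $\mathbb R^2\setminus\mathcal D$, and assume that each other component $H_1,\dots,H_p$ has more than one point. Choose the axes so that each of these projects onto a nondegenerate horizontal interval. We can then choose two disjoint finite families of vertical lines, each of which meets every $H_j$.

Fix one of the families, indexed by $\nu\in\{1,2\}$. Its lines meet $\mathcal D$ in disjoint open segments. Keep the segments whose endpoints lie in two different sets $H_j$, and let $\Sigma_\nu$ be the union of their closures. There are finitely many of them, because the $H_j$ are at positive distance from one another.

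Start at the highest point of a hole on one of the lines and move upwards. We follow a retained segment to another component of the complement. Repeating this on the same line leads to $H_0$. Hence $(\mathbb R^2\setminus\mathcal D)\cup\Sigma_\nu$ is connected, and every component $U$ of $\mathcal D\setminus\Sigma_\nu$ is simply connected.

These components are finite in number and have finite geodesic diameter. To see this, mark a point close to the midpoint of each retained segment, on each side. From any $y\in\mathcal D\setminus\Sigma_\nu$, follow a path of length at most $\Delta+1$ towards $\Sigma_\nu\cap\mathcal D$, and stop just before it first meets a segment. Then move parallel and close to that segment, up to the marked point on the same side. This joins $y$ to one of finitely many marked points by a path of bounded length in $\mathcal D\setminus\Sigma_\nu$.

**Step 2. Returning to $\mathcal D$.** The compact sets $\Sigma_1$ and $\Sigma_2$ are disjoint. Choose smooth functions $\chi_1,\chi_2$ on $\mathbb R^2$ such that $\chi_\nu$ vanishes near $\Sigma_\nu$ and, at each point, at least one of them equals $1$. For each $\nu$ and each component $U$ of $\mathcal D\setminus\Sigma_\nu$, apply Lemma 8 with $E=U\cap\{\chi_\nu=1\}$.

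Extend the functions $\chi_\nu g_i$ by zero to $\mathcal D$. Since $\partial U\cap\mathcal D\subset\Sigma_\nu$, property (a) and Leibniz's rule show that they satisfy the smoothness and boundedness hypotheses of Lemma 7, with $A$ independent of $n$. Their Gram matrix on $\mathcal D$ dominates $\Gamma_E$, so the determinant hypothesis holds too. The left side of (c) is therefore bounded by the right side of (4).

The finitely many sets $E$ cover $\mathcal D$, and $c_k\le c_k^U$. Taking the union of the sets $S$ proves (4). ∎

### 6.5. Proof of Corollary 4

Part i) follows from Proposition 1 and Theorem 3.

For ii), let $K\ge2$ be an integer and apply (4) at $Kn$. Use $\mathcal R_t\lesssim\Phi_t\lesssim(Kn/t)^a\Phi_{Kn}$ for $t\le n$, and $\mathcal R_t\le\mathcal R_n$ for $t>n$. This gives

$$\Phi_{Kn}\le CK^{a-1}\Phi_{Kn}+C\mathcal R_n .$$

Fix $K$ with $CK^{a-1}\le1/2$. Then $\Phi_n\le K\Phi_{Kn}\le2CK\mathcal R_n$.

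For iii), Proposition 1 and (4) show that $\mathcal R_n=O(n^{-k/(k+1)})$ if and only if $\Phi_n=O(n^{-k/(k+1)})$. The reverse inequality for $\mathcal R_n$ always holds, by Lemma 11. If $q_k(m)=O(m^{-k})$, take $m\asymp n^{1/(k+1)}$ to bound $\Phi_n$. Conversely, the bound on $\Phi_n$ provides $m_n=O(n^{1/(k+1)})$ with $q_k(m_n)=O(n^{-k/(k+1)})$. Since $q_k$ is nonincreasing, this gives $q_k(m)=O(m^{-k})$. ∎

### 6.6. Proof of Lemma 7

Let $N(t)$ be the number of eigenvalues of $\Gamma_{\mathcal D}$ that are at least $1/t$. We first show that

$$N(t)\le Ct\,\mathcal R_t\qquad\text{for all integers }t\ge1. \tag{5}$$

Let $\tilde g_i$ be $g_i$ minus its mean over $\mathcal D$. The Gram matrix $\tilde\Gamma$ of the $\tilde g_i$ differs from $\Gamma_{\mathcal D}$ by a matrix of rank at most one. So at least $N(t)-1$ of its eigenvalues $\mu_j$ are at least $1/t$. Put $\epsilon=\min\{L/A,\,1/(4A|\mathcal D|)\}$ and

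$$f_a=|\mathcal D|^{-1}+\epsilon\sum_ia_i\tilde g_i,\qquad a\in[-1,1]^m .$$

Then $f_a\in\mathbb F(k,L)$ and $f_a\ge1/(2|\mathcal D|)$. The Fisher information matrix of $t$ observations is at most $2|\mathcal D|\epsilon^2t\,\tilde\Gamma$.

Let $v_j$ be orthonormal eigenvectors of $\tilde\Gamma$ with $\mu_j>0$. The functions $\mu_j^{-1/2}\sum_iv_{j,i}\tilde g_i$ are orthonormal, and the corresponding coefficients of $f_a$ are $\epsilon\sqrt{\mu_j}\,v_j\cdot a$. Bessel's inequality and Lemma 10 give

$$\mathcal R_t\ge\sum_j\frac{\epsilon^2\mu_j}{2|\mathcal D|\epsilon^2t\mu_j+\pi^2}\ge c\,\frac{N(t)-1}t .$$

Since $t\mathcal R_t\ge c$ by Lemma 11, (5) follows.

Now let $\lambda_j$ be the eigenvalues of $\Gamma_{\mathcal D}$. The determinant hypothesis gives

$$m\le\sum_j\log_+(n\lambda_j)=\int_0^nN(t)\frac{dt}t .$$

Since $\sum_i|g_i|\le A$, we have $N(t)\le t\operatorname{tr}\Gamma_{\mathcal D}\le tA^2|\mathcal D|$. So the integral over $(0,1)$ is bounded by a constant. The integral over $(1,n)$ is at most $N(n)\log n$, and also at most $2\sum_{t=2}^nN(t)/t$. We conclude by (5), using Lemma 11 to absorb the constant and the term $n^{-k/(k+1)}$. ∎

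### 6.7. Proof of Lemma 8

In Steps 1 to 5 we work in a closed simple polygon $P$ with an interior point $o$. Put $R=\Delta+2$. We assume that $P$ has Euclidean diameter at most $R$, that $E$ lies in its interior, and that every $y\in E$ is at geodesic distance at most $R$ from $o$ in $P$. Step 6 passes to $U$.

Shortest paths in $P$ exist, are unique and are polygonal (Lee and Preparata, 1984). By uniqueness, a shortest path meets any segment contained in $P$ in a connected set. Let $\gamma_y$ be the shortest path from $o$ to $y$.

**Step 1. The tree of chords.** Choose three unit vectors $\theta$ that span lines at mutual angles $\pi/3$. After a rotation, each map $x\mapsto\theta\cdot x$ is injective on the vertices of $P$. Fix one $\theta$ in Steps 1 to 4.

A *chord* is a connected component of a set $P\cap\{\theta\cdot x=u\}$. Let $\mathcal T$ be the set of chords. Write $\sigma(x)$ for the chord through $x$, and $u(s)$ for the value of $\theta\cdot x$ on the chord $s$.

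The chords through the vertices cut $P$ into trapezoids and triangles. This makes $\mathcal T$ a finite graph, with one edge for each piece and length element $ds=|du|$. It is a tree, because a chord crossing the interior of a piece disconnects $P$. Its degrees are at most three, because a chord contains at most one vertex.

Root the tree at $s_0=\sigma(o)$. Write $[s,s']$ for the arc between two points of $\mathcal T$, and $s\preceq s'$ if $s\in[s_0,s']$. For $s\preceq\sigma(y)$ define

$$e_\theta(s,y)=\int_{[s,\sigma(y)]}|\theta\cdot y-u(s')|^{k-1}ds' .$$

The path $\gamma_y$ meets each chord in a connected set, so its image under $\sigma$ runs monotonically along $[s_0,\sigma(y)]$. In particular this arc has length at most $R$ when $y\in E$. Moreover, for $z\in\gamma_y$,

$$e_\theta(\sigma(z),y)=\int_{\gamma_y[z,y]}|\theta\cdot(y-x)|^{k-1}\,|\theta\cdot dx| . \tag{6}$$

**Step 2. Smooth functions from chords.** For a measurable $\psi:\mathcal T\to[-1,1]$ put

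$$g_\psi(y)=\int_{[s_0,\sigma(y)]}\psi(s)\,(\theta\cdot y-u(s))^{k-1}ds .$$

Consider an open disc in the interior of $P$, with centre $y_0$. On this disc, $\sigma(y)$ depends only on $\theta\cdot y$, and describes an arc of $\mathcal T$ at unit speed as $\theta\cdot y$ varies. Hence, on the disc,

$$g_\psi(y)=Q(\theta\cdot y)+\int_{\theta\cdot y_0}^{\theta\cdot y}\tilde\psi(u)\,(\theta\cdot y-u)^{k-1}du .$$

Here $Q$ is a polynomial of degree less than $k$, which is zero if $y_0=o$. The function $\tilde\psi$ equals $\psi$ or $-\psi$, according as the arc moves away from the root or towards it.

It follows that $\nabla^kg_\psi=(k-1)!\,\tilde\psi\,\theta^{\otimes k}$ almost everywhere on the disc. Thus

$$g_\psi\in\mathcal W_{\operatorname{int}P}(k,(k-1)!)\quad\text{and}\quad T_og_\psi=0. \tag{7}$$

**Step 3. Cutting the tree.** Let $\lambda=C_0\vartheta_n/n$, where $C_0\ge e$ depends only on $R$ and is chosen in Step 4. Start with $\mathcal T^0=\mathcal T$. Given a closed subtree $\mathcal T^{i-1}$ containing the root, define on it

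$$W_i(s)=\int_E\mathbf 1\{\sigma(y)\in\mathcal T^{i-1},\ s\preceq\sigma(y)\}\,e_\theta(s,y)^2dy .$$

The integrand is bounded and upper semicontinuous in $s$, so $W_i$ is upper semicontinuous by Fatou's lemma.

Stop if $W_i(s_0)<\lambda$. Otherwise let $s_i$ be a point of the compact set $\{W_i\ge\lambda\}$ that is farthest from the root. Let $\mathcal T_i$ be the set of its strict descendants in $\mathcal T^{i-1}$. Put $\mathcal T^i=\mathcal T^{i-1}\setminus\mathcal T_i$ and $E_i=E\cap\sigma^{-1}(\mathcal T_i)$.

We have $W_i<\lambda$ on $\mathcal T_i$. Let $s$ tend to $s_i$ along each of the at most three branches of $\mathcal T_i$. Monotone convergence gives

$$\lambda\le\int_{E_i}e_\theta(s_i,y)^2dy\le3\lambda. \tag{8}$$

The sets $E_i$ are disjoint and $e_\theta\le R^k$. So the process stops after $m_\theta\le Cn$ cuts. Set $s_\theta(y)=s_i$ on $E_i$, and $s_\theta(y)=s_0$ on the rest of $E$. Then

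$$\int_Ee_\theta(s_\theta(y),y)^2dy\le(3m_\theta+1)\lambda. \tag{9}$$

**Step 4. One function for each cut.** We claim that there is $\psi_i:\mathcal T\to[-1,1]$, vanishing off $\mathcal T_i$, such that $g_i=g_{\psi_i}$ satisfies

$$\int_{E_i}g_i^2\ge e/n. \tag{10}$$

For $y\in E_i$, the arc $[s_0,\sigma(y)]$ meets $\mathcal T_i$ exactly in $(s_i,\sigma(y)]$. If $k$ is odd, take $\psi_i=\mathbf 1_{\mathcal T_i}$. Then $g_i=e_\theta(s_i,\cdot)$ on $E_i$, and (10) follows from (8).

If $k$ is even, the integrand changes sign. We use the classical representation of the sign function by sines. The weight $w(\xi)=(e^{-\xi/n}-e^{-2R\xi})/\xi$ is positive on $(0,\infty)$, has integral $\log(2Rn)$, and satisfies

$$\int_0^\infty\sin(\xi v)\,w(\xi)\,d\xi=\arctan(nv)-\arctan\frac v{2R}.$$

The right side has the sign of $v$. When $1/n\le|v|\le R$, its absolute value is at least $\pi/4-\arctan(1/2)>1/4$. For $y\in E_i$ put

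$$G_\xi(y)=\int_{[s_i,\sigma(y)]}e^{-\mathrm i\xi u(s)}(\theta\cdot y-u(s))^{k-1}ds .$$

With $v=\theta\cdot y-u(s)$, the imaginary part of $e^{\mathrm i\xi\theta\cdot y}G_\xi(y)$ is $\int\sin(\xi v)v^{k-1}ds$. Since $k-1$ is odd,

$$\int_0^\infty|G_\xi(y)|\,w(\xi)\,d\xi\ge\tfrac14\big(e_\theta(s_i,y)-R/n\big).$$

By Minkowski's inequality, (8) and $|E|\le4R^2$,

$$\sup_\xi\|G_\xi\|_{\mathbb L_2(E_i)}\ge\frac{\sqrt\lambda-2R^2/n}{4\log(2Rn)}>\frac3{\sqrt n},$$

provided $C_0$ is large enough. So, for some $\xi$, the real or the imaginary part of $G_\xi$ has squared norm at least $9/(2n)$. One of the functions $\cos(\xi u)\mathbf 1_{\mathcal T_i}$ and $\sin(\xi u)\mathbf 1_{\mathcal T_i}$ then gives (10).

The $\psi_i$ have disjoint supports, so $\sum a_ig_i$ satisfies (7) for all $a\in[-1,1]^{m_\theta}$. If $y\in E_i$, the arc $[s_0,\sigma(y)]$ lies in $\mathcal T^{i-1}$. Hence $g_j=0$ on $E_i$ for $j<i$. By (10), the squared distance in $\mathbb L_2(E)$ from $g_i$ to the span of $g_1,\dots,g_{i-1}$ is at least $e/n$. The Gram determinant is the product of these squared distances, so

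$$\det(n\Gamma_E)\ge e^{m_\theta}.$$

We keep the functions of the direction for which $m_\theta$ is largest, and call this number $m$.

**Step 5. The sites.** Let $h=n^{-1/(2k+2)}$. The set $S$ consists of:

- the point $o$;
- the points of $h\mathbb Z^2\cap P$;
- for each of the three directions and each cut $s_i$, a point of the chord $s_i$ that is geodesically closest to $o$.

Thus $\#S\le Ch^{-2}+3m$. Fix $y\in E$ and put

$$\eta=h^k+\max_\theta e_\theta(s_\theta(y),y).$$

We claim that

$$c_k^P(S,y)\le C\eta. \tag{11}$$

Together with (9) and $\vartheta_n/n\le Cn^{-k/(k+1)}$, this proves (c) in $P$.

Let $A=2^{k+2}$. If $\int_{\gamma_y}|x-y|^{k-1}|dx|\le A\eta$, the site $o$ gives (11). Otherwise, let $\gamma'$ be the final portion of $\gamma_y$ on which this integral equals $A\eta$. By the first inequality in (2), $\gamma'$ stays within distance $\varrho=(kA\eta)^{1/k}$ of $y$. Note that $\varrho\ge h$.

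For any vector $v$, the inequality $|\theta\cdot v|<|v|/2$ holds for at most one of the three directions. Apply this to $y-x$ and to the unit tangent $\tau(x)$ of $\gamma'$. At least one direction is good for both vectors, so

$$|x-y|^{k-1}\le2^k\sum_\theta\mathbf 1\{|\theta\cdot\tau(x)|\ge\tfrac12\}\,|\theta\cdot(y-x)|^{k-1}|\theta\cdot\tau(x)| .$$

Integrating over $\gamma'$, we find a direction $\theta$ such that

$$\int_{\gamma'}\mathbf 1\{|\theta\cdot\tau(x)|\ge\tfrac12\}\,|\theta\cdot(y-x)|^{k-1}|\theta\cdot dx|\ge\tfrac43\eta>e_\theta(s_\theta(y),y). \tag{12}$$

Let $z$ be the first point of $\gamma_y$ on the chord $s_\theta(y)$. By (6) and (12), $\gamma'$ contains a point $z'$ that comes strictly before $z$, is not a corner, and satisfies $|\theta\cdot\tau(z')|\ge1/2$. In particular $z\in\gamma'$ and $z\ne o$. So $s_\theta(y)$ is one of the cuts. Let $p$ be its site. There are two cases.

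If $|z-p|\le12\varrho$, then $p$ is joined to $z$ by a segment of the chord of length at most $12\varrho$.

If $|z-p|>12\varrho$, we apply Lemma 9 of Appendix A. It shows that $P$ contains a right triangle with legs $10\varrho$ and $10\varrho/\sqrt3$ that has $z'$ as a vertex. This triangle has diameter less than $12\varrho$ and inradius greater than $2\varrho$. It therefore contains a point of $h\mathbb Z^2$.

In both cases a site is joined to a point of $\gamma'$ by a segment in $P$ of length at most $12\varrho$. Following this segment and then $\gamma'$ gives

$$c_k^P(S,y)\le12\varrho\,(13\varrho)^{k-1}+A\eta\le C\eta,$$

which is (11).

**Step 6. General simply connected domains.** Fix $o\in U$ and a compact set $K\subset U$ with $|U\setminus K|\le1/n$. The domain $U$ is the increasing union of the interiors of closed simple polygons $P_j\subset U$. Cover $K$ by finitely many closed discs in $U$ of radius at most $1$, and join their centres to $o$ by paths of length at most $\Delta+1$. For large $j$, the interior of $P_j$ contains these discs and paths. Steps 1 to 5 then apply to $P_j$ and $E\cap K$.

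The resulting integers $m$ are at most $Cn$, so they are constant along a subsequence. By (7) and the Arzelà–Ascoli theorem, along a further subsequence the functions $g_i$ converge locally uniformly on $U$, together with their derivatives up to order $k-1$. The combinations $\sum a_ig_i$ of the limits satisfy (7) on $U$. Integrating along paths from $o$ bounds their lower derivatives, which gives (a).

The determinant bound passes to the limit on $E\cap K$. Since $\Gamma_E$ dominates $\Gamma_{E\cap K}$, we get (b).

Finally, take the set $S$ of any polygon $P_j$ in the subsequence. We have $c_k^U\le c_k^{P_j}$, and $E\setminus K$ contributes at most $\Delta^{2k}/n$ to the integral. This gives (c). ∎

## Appendix A: A lemma on shortest paths

**Lemma 9.** *Let $P$ be a closed simple polygon, $o\in P$, and $s\subset P$ a segment orthogonal to the unit vector $\theta$. Let $p$ be a point of $s$ geodesically closest to $o$. Let $z\in s$, and suppose that the shortest path $\gamma$ from $o$ to $z$ meets $s$ only at $z$. Let $z'\ne z$ be a point of $\gamma$, not a corner, where the unit tangent satisfies $|\theta\cdot\tau|\ge1/2$. Suppose that $\gamma[z',z]$ stays within distance $2\varrho$ of $z$ and that $|z-p|>12\varrho$. Then $P$ contains a right triangle with legs $10\varrho$ and $10\varrho/\sqrt3$ having $z'$ as a vertex.*

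*Proof.* By uniqueness, the shortest paths from $o$ to $p$ and to $z$ coincide up to a point $a$ and are disjoint afterwards. Each meets $s$ only at its endpoint, so $a\notin s$. The two paths from $a$ and the segment $[p,z]$ bound a simple polygon $F$, the funnel. Since $P$ is simple, $F\subset P$.

At every corner of $F$ other than $a$, $p$ and $z$, the interior angle exceeds $\pi$; otherwise one of the paths could be shortened inside $F$. Let $t_p$ and $t_z$ be the sums of the excesses over $\pi$ along the two paths. Let $\alpha_a,\alpha_p,\alpha_z>0$ be the three remaining angles. The angle sum of a polygon gives

$$\alpha_a+\alpha_p+\alpha_z+t_p+t_z=\pi .$$

Moreover $\alpha_p\ge\pi/2$. Otherwise we could leave the path just before $p$ and reach $s$ sooner along a perpendicular.

Take coordinates with $p=(0,0)$, $z=(X,0)$ and $X>12\varrho$, such that $F$ lies locally above $[p,z]$. From $p$ to $a$, the direction angle of the path increases from $\alpha_p$ to $\alpha_p+t_p$. From $z$ to $a$, it decreases from $\pi-\alpha_z$ to $\alpha_p+t_p+\alpha_a$. All these angles lie in $[\pi/2,\pi)$. So both paths are graphs over the vertical axis, and

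$$F=\{(x_1,x_2):0\le x_2\le H,\ \ell(x_2)\le x_1\le r(x_2)\},$$

where $\ell\le0$, $r$ is convex and $r(H)=\ell(H)\le0$.

The point $a$ has a nonpositive abscissa, so $|a-z|\ge X>2\varrho$. Hence $z'$ comes strictly after $a$ and lies on the graph of $r$. Write $z'=(X',v)$. Then $X'>10\varrho$ and $|r'(v)|\le\sqrt3$. By convexity,

$$r(x_2)\ge X'-\sqrt3\,(x_2-v)\qquad\text{for }v\le x_2\le H .$$

Since $r(H)\le0$, this also gives $H\ge v+X'/\sqrt3$. Thus $F$ contains the triangle with vertices $z'$, $(0,v)$ and $(0,v+X'/\sqrt3)$. Shrinking it towards $z'$ finishes the proof. ∎

## Appendix B: Proof of Proposition 5

The *H-tree* of a square joins its centre, horizontally and then vertically, to the centres of its four dyadic children, and repeats this in each child. At depth $j$ its leaves are the centres of $4^j$ *cells*. We join its root to the bottom side by a vertical segment. The *room* of a cell is the concentric open square of half the side.

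A *coil* of length $\ell$ is a polygonal zigzag of that length, spliced into an edge inside a disc as small as we wish. All edges are thickened into polygonal corridors. We take these so thin that their area is as small as we wish and crossing a coil requires length at least $\ell/2$. All squares below stand on the top side of the base rectangle $(0,4)\times(-1,0)$. The domain is the union of the base, the corridors and the rooms.

**Part i).** Take disjoint squares of sides $j^{-2}$, $j\ge1$. The $j$th carries an H-tree of depth $j$, with cells of side $\delta_j=j^{-2}2^{-j}$. In each cell, put a coil of length $\delta_j^a$ on the entering edge, halfway between the side of the cell and the room. Let the corridors of this square have area at most $\exp(-2^j)$. The domain is simply connected and satisfies Assumption 4.

If $\#S\le4^j/2$, half of the cells of the $j$th square contain no site. Every path from $S$ to a room in such a cell crosses its coil, at distance of order $\delta_j$ from the room. So $c_k(S,\cdot)\gtrsim\delta_j^{\kappa}$ on these rooms, and

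$$\Phi_n\gtrsim\max_j\min\{4^j/n,\ j^{-4}\delta_j^{2\kappa}\}=n^{-\kappa/(\kappa+1)+o(1)}. \tag{13}$$

For the upper bound, let $h=n^{-1/(2\kappa+2)}$. The corridors with $2^j\ge\log n$ have total area $O(1/n)$ and can be ignored. The other corridors have total length $O(\log^2n)$. With $O(h^{-2})$ sites we can reach, within geodesic distance $O(h)$, all of the following:

- these remaining corridors;
- the base;
- the rooms with $\delta_j>h$.

When $\delta_j\le h<j^{-2}$, add the centres of the dyadic subsquares of the $j$th square with side in $(h/2,h]$. This adds $O(h^{-2})$ sites in all. Each room with $\delta_j\le h$ is now reached by a path of length $O(h)$ together with its own coil. The cost is $O(h^k+\delta_j^\kappa)=O(h^\kappa)$. Hence $\Phi_n\lesssim n^{-\kappa/(\kappa+1)}$, and Corollary 4 gives the rate.

With $d_{\mathcal D}^k$ in place of $c_k$, crossing a coil costs $\delta_j^{ka}$ up to constants. The same two arguments then give $\kappa=ka$.

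**Part ii).** In the preceding domain, replace each H-tree by the full grid formed by the sides of the cells. Join each room to the midpoints of three sides of its cell. Halfway along each of these three links, put a coil of length $1$ in a disc of radius at most $\delta_j^2/16$. The argument for (13) applies with $\kappa=1$, so $\Phi_n\ge n^{-1/2-o(1)}$.

Let $f\in\mathbb F(2,L)$. Let $x$ be a corner of a cell and $x'$ the centre of its room. Apply Lemma 6 along each of the three links, taking for $y$ the centre of the disc of its coil. The affine function $T_{x'}f-T_xf$ is then $O(\delta_j^2)$ at three points, which form a nondegenerate triangle of fixed shape and of size $\asymp\delta_j$. It is therefore $O(\delta_j^2)$ on the whole cell.

Along the grid, geodesic and Euclidean distances are comparable. So, on the rooms of any dyadic square of side $h\ge\delta_j$, $f$ is within $O(h^2)$ of a single affine function. Take $h\asymp n^{-1/6}$ and count as in part i). We obtain a partition into $O(h^{-2})$ sets on which piecewise affine functions approximate $f$ with squared error $O(h^4+1/n)$. Proposition 1 gives $\mathcal R_n\lesssim n^{-2/3}$.

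**Part iii).** Let $I$ be a large even integer, $\delta=2^{-I}$ and $n=\delta^{-6}$. Take one unit square with an H-tree of depth $2I$, its rooms, and corridors of area at most $1/n$. For each dyadic square $Q$ of generation $i$, with $I<i<2I$, put a coil of length $\delta^22^i$ on the edge arriving at its centre $z_Q$. Confine this coil within distance $\delta^4$ of $z_Q$. The geodesic diameter is bounded independently of $I$.

Let $f\in\mathbb F(2,L)$, let $y$ be in a room, and let $x$ be the centre of the square of generation $I$ containing $y$. By Lemma 6,

$$f(y)=T_xf(y)+\sum_{I<i<2I}F_i(y)+O(\delta^2).$$

Here $F_i(y)=b_Q\cdot(y-z_Q)$ on the square $Q$ of generation $i$, and $b_Q$ is the increment of $\nabla f$ across the coil of $Q$. Thus $|b_Q|\lesssim\delta^22^i$ and $|F_i|\lesssim\delta^2$.

By symmetry, $F_{i'}$ has integral zero over the rooms of each square of generation $i'$. For $i<i'$, the oscillation of $F_i$ on such a square is $O(\delta^22^{i-i'})$. Integrating over the rooms, we get $|\int F_iF_{i'}|\lesssim\delta^42^{-|i-i'|}$, and so $\int(\sum_iF_i)^2\lesssim I\delta^4$. Apply Proposition 1 to piecewise affine functions on squares of side $\asymp t^{-1/6}$, of generation at most $I$. This gives $\mathcal R_t\lesssim t^{-2/3}+I\delta^4$ for $t\le n$. Hence $n^{-1}\sum_{t\le n}\mathcal R_t\lesssim I\delta^4$.

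On the other hand, if $\#S>8^I/2$, then $\#S/n\gtrsim I^2\delta^4$. Otherwise half of the squares of generation $3I/2$ contain no site. For $y$ in their rooms,

$$c_2(S,y)\gtrsim\sum_{3I/2<i<2I}\delta^22^i\,|y-z_{Q_i(y)}|,$$

where $Q_i(y)$ is the square of generation $i$ containing $y$. The mean of the right side over these rooms is of order $I\delta^2$. By Jensen's inequality, $\Phi_n\gtrsim I^2\delta^4$. Since $I\asymp\log n$, the claim follows. ∎

## Appendix C: Classical lemmas

The first lemma is a form of the van Trees inequality (see Gill and Levit, 1995).

**Lemma 10.** *Let $f_a$, $a\in[-1,1]^m$, be densities that depend affinely on $a$ and are bounded above and away from zero. Let $\mathcal I(a)$ be the Fisher information matrix of an independent sample. Give $a$ the prior density $\prod_i\cos^2(\pi a_i/2)$. For every unit vector $v$ and every statistic $Z$,*

$$\mathbf E(Z-v\cdot a)^2\ge\Big(\sup_av^\top\mathcal I(a)v+\pi^2\Big)^{-1}.$$

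The second is the usual minimax lower bound, obtained by perturbing the uniform density with disjoint bumps in an inscribed disc (see Ibragimov and Hasminskii, 1980; Tsybakov, 2009, Chapter 2).

**Lemma 11.** *Let $d=2$, let Assumption 4 hold and let $f_\infty\ge2/|\mathcal D|$. Then $\mathcal R_t\ge c\,t^{-k/(k+1)}$ for all $t\ge1$, where $c>0$ depends only on $k,L,\Delta,r_0$.*
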